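# Polynomial Expected Path Length under Any Fixed Sign Bias Is Equivalent to the Polynomial Hirsch Conjecture

Claude

*Autonomous unpublished manuscript*

Take an arbitrary nondegenerate linear program with $n$ inequalities. Independently keep the sense of each inequality with probability $p$, and reverse it otherwise. For $p=1/2$ a lexicographic Simplex variant is known to need a quadratic expected number of pivots. We show that for every fixed $p\ne 1/2$ the model contains the worst case: any polytope with $k$ facets can be simulated, with high probability, by such a random program with $O(k\log k)$ inequalities. Consequently, the expected graph distance between the optima of two given objectives on a bounded feasible region is polynomial for all data if and only if the polynomial Hirsch conjecture holds. Unconditionally, the lexicographic variant needs an exponential expected number of pivots on some data. In the other direction, we prove that this variant stays polynomial when $|2p-1|=O(\sqrt{\log n/n})$.

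## 1. Introduction

The Simplex method is fast in practice, although many of its variants take exponentially many steps on specially built problems (Klee and Minty, 1972; Murty, 1980; Goldfarb, 1983). It is not even known whether a short path along the edges of the feasible region always exists. The *polynomial Hirsch conjecture* asserts that the graph diameter of a polytope is bounded by a polynomial in its number of facets. The original linear bound of Hirsch is false (Santos, 2012), and the best general upper bounds in the literature are quasi-polynomial (Kalai and Kleitman, 1992; see Liu *et al.*, 2026, for a recent refinement).

Probabilistic analysis has avoided this question. Borgwardt (1982) and Smale (1983) studied spherically symmetric data, and Spielman and Teng (2004) studied Gaussian perturbations of arbitrary data. The *sign-invariant model* uses much less randomness. All coefficients are arbitrary, subject to nondegeneracy, and only the sense of each inequality is chosen by a fair coin. In this model Adler (1983) and Haimovich (1983) proved that the parametric path between two objectives has linear expected length. Adler, Karp, and Shamir (1987), Todd (1986), and Adler and Megiddo (1985) then proved that a complete lexicographic Simplex variant solves a program with $d$ variables in $O(d^2)$ expected pivots.

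These theorems are evidence about typical programs to the extent that they survive a change of the model. Adler, Karp, and Shamir singled out sign invariance as the essential hypothesis of their analysis, and raised the possibility of weakening it. The mildest weakening is to let the coin be slightly unfair. This also gives a discrete counterpart of smoothed analysis, in which a given program is perturbed by reversing each inequality with some probability below $1/2$. Such a perturbation changes no coefficient and does not depend on scaling. We know of no earlier analysis of this model.

In this paper we show that the biased model is as hard as the worst case. Write $\beta=|2p-1|$ for the bias and $n$ for the number of inequalities. All data are assumed to be nondegenerate.

(a) For every polytope $Q$ with $k$ facets there are data with $O(\beta^{-4}k\log k)$ inequalities whose random feasible region is, with high probability, a simple polytope that simulates $Q$: each of its edge paths maps to an edge path of $Q$ (Theorem 1).

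(b) For each fixed $0<\beta<1$, the expected distance between the optima of two given objectives, counted on bounded nonempty regions, is polynomial for all data if and only if the polynomial Hirsch conjecture is true. The same holds for $\beta=n^{-1/4+\alpha}$ with fixed $0<\alpha<1/4$ (Corollary 1). For fixed rational $\beta$ there is also an algorithmic form: finding improving edge paths in expected polynomial time in this model would let one find them in randomized polynomial time on all rational polytopes, for objectives that are constant on no edge (Corollary 3).

(c) If $\beta^4n$ exceeds a sufficiently large multiple of $\log n$, the variant of Adler, Karp, and Shamir needs $\exp(\Omega(\beta^4n))$ expected pivots on some data (Corollary 2).

(d) On all data that variant needs $O(d^3\exp(2\beta^2n))$ expected pivots (Theorem 2).

Thus the theorem of Adler and Haimovich has a short counting proof at $p=0.5$, whereas any polynomial analogue at $p=0.51$, for any edge-following rule, would prove the polynomial Hirsch conjecture. Polynomial bounds hold up to bias of order $\sqrt{\log n/n}$, and from bias $n^{-1/4+\alpha}$ on they are as hard as in the worst case. We do not settle the range in between.

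The idea behind (a), building a reliable component out of unreliable ones, goes back to Moore and Shannon (1956). Our component rests on the fact that biased signs are easier to satisfy than fair signs, which is familiar from Gardner's (1988) work on the perceptron. We assemble the components in the manner of the wedge product of Rörig and Ziegler (2011). The proof of (d) combines the classification of bases of Adler, Karp, and Shamir with an estimate on the levels of vertices in an arrangement, in the spirit of Clarkson (1993).

## 2. Preliminaries

Let $M\in R^{n\times d}$ have rows $M_1,\dots,M_n$, let $b\in R^n$, and let $c\in R^d$. Each sign vector $\sigma\in\{-1,1\}^n$ determines the *instance*

$$\min\ c^Tx,\qquad x\in P_\sigma:=\{x\in R^d\mid \sigma_j(M_jx-b_j)\ge 0,\ j=1,\dots,n\}.$$

Sometimes the data include a second objective $\bar c$. The data are *generic* if both of the following hold:

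- Every $d$ vectors among the rows of $M$ and the objectives are linearly independent.
- Every $d+1$ rows of $[M,b]$ are linearly independent.

If the first $d$ slacks $M_jx-b_j$ are taken as the variables, the instance has $d$ sign constraints and $m=n-d$ matrix constraints. With one objective, genericity is then the strong nondegeneracy of Adler, Karp, and Shamir (1987).

A *basis* is a set $S$ of $d$ indices with $M_S$ nonsingular, and $x_S:=M_S^{-1}b_S$. A vertex of $P_\sigma$ is *co-optimal* if it minimizes over $P_\sigma$ some nonzero vector in the span of $c$ and $\bar c$. Polytopes are nonempty and bounded. We write $\Delta(k)$ for the largest graph diameter of a polytope with at most $k$ facets, in any dimension.

We use two published results. For a closed convex cone $K\subset R^N$ let $\delta(K):=N-E\,\mathrm{dist}^2(g,K)$, where $g$ is a standard Gaussian vector. Every orthant has $\delta=N/2$.

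**Fact A** (Amelunxen *et al.*, 2014, Theorem I). *Let $V$ be a uniformly random subspace of $R^N$ of dimension $s$, let $0<\eta<1$, and put $a=\sqrt{8\ln(4/\eta)}$.*

- *If $\delta(K)+s\le N-a\sqrt N$, then $K\cap V=\{0\}$ with probability at least $1-\eta$.*
- *If $\delta(K)+s\ge N+a\sqrt N$, then $K\cap V\neq\{0\}$ with probability at least $1-\eta$.*

**Fact B** (Goldfarb, 1983; see Amenta and Ziegler, 1999). *For every $r\ge2$ there is a combinatorial $r$-cube that has a planar projection with $2^r$ vertices.*

## 3. The Algorithm

We recall the lexicographic Parametric Constraint-By-Constraint (PCBC) algorithm. Its validity is proved by Adler, Karp, and Shamir (1986, 1987). Let $X_i$ be the polyhedron defined by the first $i$ inequalities of the instance, and put

$$e:=\sum_{j=1}^d\varepsilon^j\sigma_jM_j^T,$$

where $\varepsilon>0$ is sufficiently small. The algorithm starts at the only vertex of $X_d$, which minimizes $e^Tx$ there.

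*Stage $i$* ($d<i\le n$): Put $a:=-\sigma_iM_i^T$. Follow the minimizers of $(e+\theta a)^Tx$ over $X_{i-1}$ as $\theta$ increases from 0, until inequality $i$ holds. If it never does, report infeasibility.

*Stage $n+1$*: Put $a:=c$. Follow the minimizers of $(e+\theta a)^Tx$ over $X_n=P_\sigma$ until an optimal vertex or an unbounded edge is found.

Let $T$ denote the total number of pivots. We need only two properties of the algorithm.

(A1) The number of pivots in stage $i$ is at most the number of vertices of $X_{i-1}$ that minimize $(e+\theta a)^Tx$ for some $\theta\ge0$.

(A2) If $P_\sigma$ is a polytope, then for every $\theta>0$ the last stage visits a vertex minimizing $(e+\theta c)^Tx$ over $P_\sigma$.

## 4. The Probabilistic Model

The data are fixed and generic. The signs $\sigma_j$ are independent, with means $\beta_j$. Replacing $(M_j,b_j,\sigma_j)$ by its negative changes neither the instance nor the algorithm, so we assume that $\beta_j\ge0$. We say that the model has *bias* $\beta$ if all the $\beta_j$ equal $\beta$. Bias 0 is the sign-invariant model. As usual, an upper bound for all fixed data extends to random data that are independent of the signs.

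For data with two objectives, define $\ell(\sigma)$ as follows. If $P_\sigma$ is a polytope, $\ell(\sigma)$ is the distance in its graph between the minimizers of $\bar c^Tx$ and $c^Tx$. Otherwise $\ell(\sigma):=0$. Let

$$D(n,\beta):=\sup E\,\ell(\sigma),$$

where the signs have bias $\beta$ and the supremum is over all generic data with at most $n$ inequalities.

Any primal pivot rule started at the minimizer of $\bar c^Tx$ makes at least $\ell(\sigma)$ pivots, whatever information it uses. The theorem of Adler and Haimovich gives $D(n,0)=O(n)$. For every $\beta$ we have $D(n,\beta)\le\Delta(n)$.

## 5. Analysis of a Large Bias

Our main result is the following.

**Theorem 1.** *Let $Q\subset R^h$ be a full-dimensional polytope with $k$ facets, and let $\gamma,\bar\gamma\in R^h$. Let $0<\beta<1$, $0<\eta<1$ and $\rho>0$, and let $N$ be an integer with*

$$N\ge 30000\,\beta^{-4}\ln(12/\eta).\tag{1}$$

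*There are generic data $(M,b,c,\bar c)$ with $n=kN$ inequalities and $d<n/2$ variables for which the following holds under bias $\beta$, with probability at least $(1-\eta)^k$. The region $P_\sigma$ is a simple polytope, and there is a map $\varphi$ from its vertices onto the vertices of $Q$ such that*

(i) *adjacent vertices have equal or adjacent images;*

(ii) *$|c^Tv-\gamma^T\varphi(v)|\le\rho$ and $|\bar c^Tv-\bar\gamma^T\varphi(v)|\le\rho$ for every vertex $v$.*

We first draw two consequences, and give the proof afterwards. Both consequences use the following observation. Suppose that $\bar\gamma+\theta\gamma$, with $\theta\ge0$, has a unique minimizer $w$ on $Q$. If $\rho$ is small enough, then (ii) and the surjectivity of $\varphi$ imply that every vertex minimizing $\bar c+\theta c$ on $P_\sigma$ is mapped to $w$. The same is true of $\gamma$ and $c$.

**Corollary 1.** *For $k\geq 2$ and $0<\beta<1$,*

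$$\Delta(k)\le 2\,D\big(k\lceil 30000\,\beta^{-4}\ln(24k)\rceil,\ \beta\big).\tag{2}$$

*Hence, for each fixed $0<\beta<1$, the function $D(n,\beta)$ is bounded by a polynomial in $n$ if and only if the polynomial Hirsch conjecture holds. The same is true of $D(n,n^{-1/4+\alpha})$, for each fixed $0<\alpha<1/4$.*

*Proof.* Take a polytope $Q$ with at most $k$ facets and two vertices $w,\bar w$ at distance $\Delta(k)$. Choose $\gamma$ and $\bar\gamma$ with unique minimizers $w$ and $\bar w$. Apply Theorem 1 with $\eta=1/(2k)$ and small $\rho$. Its conclusion holds with probability at least $1/2$.

In that event the two optimal vertices of $P_\sigma$ are mapped to $w$ and $\bar w$, so (i) gives $\ell(\sigma)\ge\Delta(k)$. This proves (2).

For $\beta=n^{-1/4+\alpha}$, the first argument of $D$ in (2) is at most $n$ once $n^{4\alpha}\ge 30001\,k\ln(24k)$. This holds for an $n$ that is polynomial in $k$. The converse implications follow from $D(n,\beta)\le\Delta(n)$. ∎

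**Corollary 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge2$, $0<\beta<1$ and $\beta^4n\ge C_0\ln n$. Then, under bias $\beta$, each of the following holds for some generic data with at most $n$ inequalities and $d\le m$:*

(a) *$E\,T\ge\exp(c_0\beta^4n)$;*

(b) *$T\ge\exp(c_0\beta^4n/\ln n)$ with probability at least $1/3$.*

*Proof.* Let $Q$ be the cube of Fact B, so that $k=2r$. Each vertex of $Q$ is the unique minimizer of an open arc of directions in the plane of the projection. One of the four open quadrants of that plane meets at least $2^{r-2}$ of these arcs. Hence there are $\bar\gamma,\gamma$ and $2^{r-2}$ vertices $w$, each the unique minimizer of $\bar\gamma+\theta_w\gamma$ for some $\theta_w>0$.

Apply Theorem 1 with small $\rho$. Put the further inequality $\sigma_0(\bar c^Tx+U)\ge0$ at the head of the list, and keep $c$ as the only objective. For large $U$ the new data are generic, and $\bar c^Tx_S+U>0$ for all the old bases $S$.

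With probability at least $\frac12(1-\eta)^{2r}$, we have $\sigma_0=1$ and the conclusion of Theorem 1 holds. The new inequality is then redundant, and $e/\varepsilon\to\bar c$ as $\varepsilon\to0$. For small $\varepsilon$, every vertex minimizing $e/\varepsilon+\theta_wc$ is therefore mapped to $w$. By (A2), $T\ge2^{r-2}-1$.

For (a) take $\eta=1/8$. Then $N=O(\beta^{-4})$ and

$$E\,T\ge\tfrac12(7/8)^{2r}(2^{r-2}-1)\ge\tfrac18(49/32)^r-\tfrac12.$$

For (b) take $\eta=1/(6r)$, so that $N=O(\beta^{-4}\ln r)$ and $\frac12(1-\eta)^{2r}\ge\frac13$. In both cases choose the largest $r$ with $2rN+1\le n$. ∎

The proof of Theorem 1 needs two lemmas. The first replaces one inequality $y\ge0$ by $N$ inequalities with unreliable signs.

Let $G\in R^{N\times s}$ have rows $G_j$. Call $\tau\in\{-1,1\}^N$ *good* for $G$ if

(G1) the only $z\in R^s$ with $\tau_jG_jz\ge0$ for all $j$ is $z=0$;

(G2) some $z^\circ\in R^s$ satisfies $\tau_j(1+G_jz^\circ)>0$ for all $j$.

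With fair signs, (G1) is likely when $s$ is well below $N/2$, and (G2) is likely only when $s$ is well above $N/2$. A bias lowers the threshold for (G2) by an amount of order $\beta^2N$. For Gaussian $G$ it has no effect on (G1). The two conditions can therefore be made to hold together.

**Lemma 1.** *Assume (1), and put $s:=\lfloor N/2-\beta^2N/60\rfloor$. Let $G$ have independent standard Gaussian entries, and let $\tau$ be independent of $G$, with bias $\beta$. Then $\tau$ is good for $G$ with probability at least $1-\eta$.*

*Proof.* By Hoeffding's inequality,

$$\sum_j\tau_j\ge\beta N/2\tag{3}$$

fails with probability at most $\exp(-\beta^2N/8)\le\eta/3$. Fix a $\tau$ satisfying (3). Let $\mathbf 1$ be the vector of ones, and define

$$O:=\{u\in R^N\mid\tau_ju_j\ge0\text{ for all }j\},\qquad K:=\{u-y\mathbf 1\mid u\in O,\ y\ge0\}.$$

We first estimate $\delta(K)$. For a standard normal variable $g_1$, put $\psi(t):=E\min(g_1+t,0)^2$. Then $\psi(0)=1/2$, $\psi'(0)=-\sqrt{2/\pi}$ and $\psi''\le2$, so

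$$\psi(t)\le\tfrac12-\sqrt{2/\pi}\,t+t^2.$$

Take $\kappa=\beta/5$. Since $O-\kappa\mathbf 1\subset K$, inequality (3) gives

$$E\,\mathrm{dist}^2(g,K)\le E\,\mathrm{dist}^2(g+\kappa\mathbf 1,O)=\sum_j\psi(\kappa\tau_j)\le\frac N2-\Big(\frac{\sqrt{2/\pi}}{10}-\frac1{25}\Big)\beta^2N.$$

The constant in parentheses exceeds $1/26$. Thus $\delta(K)\ge N/2+\beta^2N/26$.

Put $a=\sqrt{8\ln(12/\eta)}$. By (1) we have $a\sqrt N\le\beta^2N/60$ and $\beta^2N\ge195$. Therefore

$$\delta(O)+s\le N-a\sqrt N,\qquad \delta(K)+s\ge N+\Big(\frac1{26}-\frac1{60}\Big)\beta^2N-1\ge N+a\sqrt N.$$

The column space $V$ of $G$ is a uniformly random subspace of dimension $s$. By Fact A, except with probability $2\eta/3$, we have both $V\cap O=\{0\}$ and $V\cap K\ne\{0\}$.

Almost surely every $s$ rows of $G$ are independent, and so are every $s+1$ rows of $[\mathbf 1,G]$. Then $V\cap O=\{0\}$ is (G1).

A nonzero vector of $V\cap K$ has the form $u-y\mathbf 1$ with $u\in O$, and $y>0$ because $V\cap O=\{0\}$. Dividing by $y$, we obtain $z$ with $\mathbf 1+Gz\in O$. At most $s$ coordinates of $\mathbf 1+Gz$ vanish, and the corresponding rows of $G$ are independent. A small change of $z$ therefore makes all the inequalities strict. This is (G2). ∎

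Write $Q=\{u\in R^h\mid y_i(u)\ge0,\ i=1,\dots,k\}$, where the $y_i$ are affine functions defining the facets. Introduce variables $z_1,\dots,z_k\in R^s$, and consider the $kN$ inequalities

$$\sigma_{ij}\big(y_i(u)+G_jz_i\big)\ge0,\qquad i=1,\dots,k,\quad j=1,\dots,N.\tag{4}$$

Call $\sigma$ *good* if each of its $k$ blocks $(\sigma_{i1},\dots,\sigma_{iN})$ is good for $G$.

**Lemma 2.** *If $\sigma$ is good, then (4) defines a polytope $P^0$, at some point of which all the inequalities are strict. The projection $(u,z_1,\dots,z_k)\mapsto u$ maps $P^0$ onto $Q$, and maps every face of $P^0$ onto a face of $Q$.*

*Proof.* Let $\tau$ be good, and suppose that $\tau_j(y+G_jz)\ge0$ for all $j$. There are three cases.

- If $y<0$, adding $|y|$ times the inequalities of (G2) gives $\tau_jG_j(z+|y|z^\circ)>0$ for all $j$. This contradicts (G1).
- If $y=0$, then $z=0$ by (G1).
- If $y>0$, then $z\in yF$, where $F:=\{z\mid\tau_j(1+G_jz)\ge0\text{ for all }j\}$.

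The set $F$ is bounded by (G1) and nonempty by (G2). Writing $F_i$ for the polytope of block $i$, we get

$$P^0=\{(u,z_1,\dots,z_k)\mid u\in Q,\ z_i\in y_i(u)F_i\text{ for all }i\}.$$

This set is bounded and projects onto $Q$. All the inequalities are strict when $u$ is interior to $Q$ and $z_i=y_i(u)z_i^\circ$.

A face of $P^0$ is the set of minimizers of some function $f_0^Tu+\sum_if_i^Tz_i$. For fixed $u\in Q$, the minimum over the $z_i$ equals

$$f_0^Tu+\sum_i\mu_iy_i(u),\qquad\text{where }\mu_i:=\min_{z\in F_i}f_i^Tz.$$

This is an affine function of $u$. The projection of the face is its set of minimizers on $Q$, which is a face of $Q$. ∎

### Proof of Theorem 1

By Lemma 1 we can fix $G$ so that one block is good with probability at least $1-\eta$. Then $\sigma$ is good with probability at least $(1-\eta)^k$. System (4) has $n=kN$ inequalities and $d=h+ks$ variables. Since $h<k$ and $s\le N/2-1$, we have $d<n/2$.

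Write the unsigned data of (4) as $(M^0,b^0)$. Let $c^0=(\gamma,0)$ and $\bar c^0=(\bar\gamma,0)$. These data are highly degenerate, and an arbitrary small perturbation could create vertices in the middle of a face of $P^0$. We avoid this by perturbing the right-hand side first and the matrix afterwards. There are finitely many sign vectors and bases, so each perturbation can be made small enough for all good $\sigma$ at once.

*Step 1.* Replace $b^0$ by $b^t:=b^0+(t,t^2,\dots,t^n)^T$, with $t>0$ small, and call the resulting region $P^t$.

If $\lambda\ne0$ and $\lambda^TM^0=0$, then $\lambda^Tb^t$ is a nonzero polynomial in $t$. Apply this to each minimal dependent set of rows. It follows that, for small $t$, hyperplanes with a common point have independent normals.

Let $\sigma$ be good. Then $P^t$ is nonempty, because (4) has a strict solution, and it is bounded, because it has the recession cone of $P^0$. Hence $P^t$ is a simple polytope with exactly $d$ tight inequalities at each vertex.

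For a basis $S$, the point $x_S(t):=(M_S^0)^{-1}b_S^t$ and its slacks are polynomials in $t$. Each slack has constant sign for small $t>0$. So if $x_S(t)$ is a vertex of $P^t$, then $x_S(0)$ is feasible for $P^0$ and is a vertex of it. Define $\varphi(S)$ to be the projection of $x_S(0)$ to $R^h$. By Lemma 2 this is a vertex of $Q$.

The bases $S,S'$ of two adjacent vertices of $P^t$ share $d-1$ independent rows. Hence $x_S(0)$ and $x_{S'}(0)$ lie on a face of $P^0$ of dimension at most one. By Lemma 2, $\varphi(S)$ and $\varphi(S')$ are equal or adjacent.

To see that $\varphi$ is onto, let $w$ be a vertex of $Q$. Take a linear function of $u$ whose only minimizer on $Q$ is $w$, and let $S$ be an optimal basis for it on $P^t$. The multipliers of $S$ do not depend on $t$. So $x_S(0)$ is optimal on $P^0$, and $\varphi(S)=w$.

Fix $t$ so small that, in addition, (ii) holds on $P^t$ for $c^0$ and $\bar c^0$, with $\rho/2$ in place of $\rho$.

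*Step 2.* Let $H$ be any generic data of the same dimensions, for example the entries of a Cauchy matrix. Put

$$(M,b,c,\bar c):=(M^0,b^t,c^0,\bar c^0)+t'H.$$

Each determinant in the definition of genericity is a polynomial in $t'$ with nonzero leading coefficient. So the new data are generic for all small $t'>0$.

Let $\sigma$ be good, and let $\mathcal S$ be the family of bases of vertices of $P^t$. For small $t'$, every $S\in\mathcal S$ remains nonsingular, and the inequalities outside $S$ remain strict. So $S$ defines a vertex of $P_\sigma$.

Since $P^t$ is a simple polytope, every subset of $S$ of size $d-1$ lies in a second member of $\mathcal S$. Thus all $d$ edges of $P_\sigma$ at this vertex end at vertices defined by members of $\mathcal S$. The graph of a pointed polyhedron is connected. Hence $P_\sigma$ has no other vertices and no unbounded edges.

It follows that $P_\sigma$ is a simple polytope with the same bases and the same graph as $P^t$. The map $\varphi$ is therefore onto and satisfies (i). By continuity it satisfies (ii) for small $t'$. ∎

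The construction is effective, which gives a reduction between algorithms as well. Call an edge path *improving* if the objective decreases along each of its edges.

**Corollary 3.** *Fix a rational $0<\beta<1$. Suppose that some algorithm, given a generic rational instance in which $P_\sigma$ is a polytope and given the minimizer of $\bar c^Tx$, outputs an improving edge path from that vertex to the minimizer of $c^Tx$. Suppose that, for all data, its expected running time under bias $\beta$ is polynomial in the input length, where nothing is charged if $P_\sigma$ is not a polytope.*

*Then a randomized polynomial-time algorithm solves the following problem with probability at least $1/2$. Given the facets of a full-dimensional rational polytope $Q$, a vertex $\bar w$, and a rational objective $\gamma$ that is constant on no edge, find an improving edge path from $\bar w$ to the minimizer of $\gamma$.*

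*Proof.* Let $\bar\gamma$ be the sum of the inner normals of the facets through $\bar w$. Take $\eta=1/(8k)$. Take $\rho$ smaller than half of every nonzero difference between values of $\gamma$, or of $\bar\gamma$, at vertices of $Q$. Such a $\rho$ of polynomial length is given by Cramer's rule.

Draw $G$ as in Lemma 1, and round it to $O(N^2)$ binary places. Which vectors $\tau$ are good depends only on the signs of the maximal minors of $G$ and of $[\mathbf 1,G]$. There are at most $2^N$ such minors. Up to sign, each is the product of the distances of its columns from the spans of the preceding columns. Each of these distances is below $2^{-2N}$ with probability at most $2^{-2N}$. So, except with probability less than $1/8$, all the minors exceed $2^{-2N^2}$ in absolute value and all the entries are at most $N$ in absolute value. In that event rounding changes none of the signs. Consequently a random $\sigma$ is good with probability at least $1-k\eta-1/8=3/4$.

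Every requirement on $t$, and then on $t'$, prescribes the sign near 0 of a polynomial whose degree and coefficient lengths are polynomial in the input length. By Cauchy's bound on roots, we may take $t$ and $t'$ to be $2^{-L}$ and $2^{-L'}$, for suitable polynomials $L,L'$ in the input length. So the data can be computed in polynomial time.

Draw $\sigma$, and compute the minimizer of $\bar c^Tx$ by a polynomial linear programming method. Run the assumed algorithm for four times its expected time bound. With probability at least $1/2$, the vector $\sigma$ is good and the algorithm halts.

Now apply $\varphi$, which requires solving one linear system per vertex, and delete repetitions. By (i) the result is an edge path of $Q$. By (ii) and the choice of $\rho$, it is improving and leads from $\bar w$ to the minimizer of $\gamma$. ∎

## 6. Analysis of a Small Bias

We now allow unequal means $\beta_j\in[0,1]$, and put $\Lambda:=\sum_j\beta_j^2$.

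**Theorem 2.** *There is an absolute constant $C$ such that, for all generic data with $d$ variables and every real $q\ge2$,*

$$E\,T\le C\,d^{\,2+2/q}\,e^{q\Lambda}.$$

Under bias $\beta$ we have $\Lambda=\beta^2n$. Taking $q=2$ shows that the algorithm is polynomial on average for $\beta=O(\sqrt{\log n/n})$. Taking $q=2+\sqrt{\ln d}$ gives the bound $d^{2+o(1)}$ for $\beta=O(n^{-1/2})$.

A direct comparison with fair signs would lose the factor $\prod_j(1+\beta_j)$, and would tolerate only $\beta=O(\log n/n)$. The improvement comes from the fact that the signs of the slacks at a typical vertex of an arrangement cannot lean far in any fixed direction. Lemma 3 makes this precise.

Call a subspace $L\subset R^n$ of dimension $r\ge1$ *uniform* if each of its nonzero vectors has at most $r-1$ zero coordinates. Let $\mathcal E(L)$ be the set of sign vectors of those nonzero vectors of $L$ that have exactly $r-1$ zeros. For $\xi\in\{-1,0,1\}^n$ put

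$$\omega(\xi):=\prod_j(1+\beta_j\xi_j).$$

**Lemma 3.** *If $L$ is uniform and $q>0$, then*

$$\sum_{\xi\in\mathcal E(L)}\omega(\xi)^q\le Z:=2^{n+1}e^{q^2\Lambda/2}.$$

*Proof.* The members of $\mathcal E(L)$ correspond to finitely many rays of $L$. Choose a linear function $f$ on $L$ that vanishes on none of these rays. It suffices to bound by $Z/2$ the sum over the rays where $f>0$, since the same argument applies to $-f$.

Such a ray, with sign vector $\xi$, meets $A:=\{y\in L\mid f(y)=1\}$ in a point $y^\xi$. The $r-1$ functions $y_j$ with $\xi_j=0$ form a system of affine coordinates on $A$ with origin $y^\xi$. Choose one linear function $g$ such that, in each of the expansions

$$g(y)=g(y^\xi)+\sum_{j:\,\xi_j=0}\mu_jy_j,\qquad y\in A,$$

all the coefficients $\mu_j$ are nonzero.

Let $\xi^+$ and $\xi^-$ be obtained from $\xi$ by filling its zeros with the signs of the $\mu_j$ and of the $-\mu_j$, respectively. Then $y^\xi$ is the unique minimizer of $\pm g$ on $\{y\in A\mid\xi_j^\pm y_j\ge0\text{ for all }j\}$. Hence both maps $\xi\mapsto\xi^\pm$ are one-to-one.

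Put $W(\sigma):=\prod_j(1+\beta_j)^{q\sigma_j}$. In the product $W(\xi^+)W(\xi^-)$ the factors of the filled positions cancel. Since $1-\beta_j\le(1+\beta_j)^{-1}$, we get

$$\omega(\xi)^q\le\sqrt{W(\xi^+)W(\xi^-)}\le\tfrac12\big(W(\xi^+)+W(\xi^-)\big).$$

By injectivity, the sum over our rays is at most

$$\sum_{\sigma\in\{-1,1\}^n}W(\sigma)=\prod_j2\cosh\big(q\ln(1+\beta_j)\big)\le2^ne^{q^2\Lambda/2}.\qquad∎$$

**Lemma 4.** *For generic data $(M,b,c,\bar c)$ with $n>d\ge2$, and for $q\ge2$, the expected number of co-optimal vertices of $P_\sigma$ is at most*

$$6\,d^{1-1/q}\,n^{1/q}\left[\binom nd2^{-n}\right]^{1-2/q}e^{q\Lambda}.$$

*Proof.* Consider the subspaces

$$L:=\{Mx-tb\mid x\in R^d,\ t\in R\},\qquad L':=\{\lambda\in R^n\mid M^T\lambda\in\mathrm{span}(c,\bar c)\}.$$

They have dimensions $d+1$ and $n-d+2$, and both are uniform by genericity. The members of $\mathcal E(L')$ have exactly $d-1$ nonzero entries. For a basis $S$, let $\xi(S)\in\mathcal E(L)$ be the sign vector of $Mx_S-b$. Its zero set is $S$.

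Suppose that $x_S$ is a co-optimal vertex of $P_\sigma$. Then $\sigma$ agrees with $\xi(S)$ outside $S$. Moreover, the multipliers of $S$ give a nonzero point of the cone

$$\{\lambda\in L'\mid\lambda_j=0\text{ for }j\notin S,\ \ \sigma_j\lambda_j\ge0\text{ for }j\in S\}.$$

This is a pointed cone in a plane. On an extreme ray of it, some coordinate in $S$ vanishes. Hence there is a $\zeta\in\mathcal E(L')$, supported in $S$, that agrees with $\sigma$ on its support.

The pair $(S,\zeta)$ prescribes $n-1$ signs, and they occur with probability $2^{1-n}\omega(\xi(S))\,\omega(\zeta)$. There are $2d\binom nd$ such pairs. Each $S$ belongs to $2d$ of them, and each $\zeta$ to $n-d+1\le n$ of them. By Hölder's inequality and Lemma 3, the expectation is at most

$$2^{1-n}\sum_{(S,\zeta)}\omega(\xi(S))\,\omega(\zeta)\le2^{1-n}\left[2d\binom nd\right]^{1-2/q}(2dZ)^{1/q}(nZ)^{1/q}.$$

Substituting the value of $Z$ gives the stated bound, with the constant $2^{2+1/q}<6$. ∎

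On a polytope, the co-optimal vertices include those of a path between the minimizers of $\bar c^Tx$ and $c^Tx$. So the case $q=2$ also gives

$$D(n,\beta)\le6n\,e^{2\beta^2n}.$$

### Proof of Theorem 2

Take the first $d$ slacks as the variables, so that $e^Tx=\sum_j\varepsilon^j\sigma_jx_j$. Following Adler, Karp, and Shamir (1987), say that a basis has *type* $r<d$ if it contains $1,\dots,r$ but not $r+1$. The basis $\{1,\dots,d\}$ has type $d$.

Fix a stage $i$ and a type $r$, and put $s:=d-r$. Form a polyhedron $X'\subset R^s$ from $X_{i-1}$ as follows. Set $x_1=\dots=x_r=0$, discard the first $r$ inequalities, and discard inequality $r+1$ too if $r<d$. Let $\nu$ be the number of remaining inequalities. For fixed $r$, different stages have different values of $\nu$.

Let $Y(s,\nu)$ be the expected number of vertices of type $r$ that are counted by (A1) in this stage. These are distinct vertices of $X'$, and

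$$E\,T\le\sum_{s=0}^d\sum_\nu Y(s,\nu).$$

*Case 1: $\nu\ge40s$.* We count all the vertices of $X'$. A given basis is feasible with probability at most $2^{s-\nu}\prod_j(1+\beta_j)$, where the product is over the $\nu$ remaining inequalities. Since $1+\beta_j\le\exp(1/4+\beta_j^2)$,

$$Y(s,\nu)\le\binom\nu s2^s\left(\frac{e^{1/4}}2\right)^{\nu}e^\Lambda\le\left(\frac34\right)^\nu e^\Lambda.$$

Here we used $\binom\nu s2^s\le(80e)^{\nu/40}$. For each $s$, these terms add up to at most $4e^\Lambda$.

*Case 2: $\nu<40s$, and either $s=1$ or $\nu\le s$.* If $s=1$, then $X'$ has at most two vertices. If $\nu=s$ it has at most one, and if $\nu<s$ it has none. For each $s$, these terms add up to at most 80.

*Case 3: $2\le s<\nu<40s$.* There are finitely many bases and sign vectors, so we need only consider vertices that are counted by (A1) for arbitrarily small $\varepsilon$. Such a vertex minimizes $(e+\theta a)^Tx$ over $X_{i-1}$, with $\theta$ depending on $\varepsilon$. It also minimizes the restriction of this function over $X'$, because inequality $r+1$ is not tight at it.

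Divide the restricted function by $\varepsilon^{r+1}+\theta$, and pass to the limit along a suitable sequence $\varepsilon\to0$. We find that the vertex minimizes over $X'$ a convex combination of $\sigma_{r+1}x_{r+1}$ and the restriction of $a^Tx$.

Now take as two objectives $x_{r+1}$ and the restriction of $M_ix$, or of $c^Tx$ in the last stage. They do not depend on $\sigma$. Together with the unsigned data of $X'$ they are generic: adjoining the first $r$ rows turns any forbidden dependency into one for the original data. In particular the convex combination above is nonzero, so the vertex is co-optimal. Lemma 4 gives

$$Y(s,\nu)\le6\,s^{1-1/q}(40s)^{1/q}\,\pi_\nu^{1-2/q}\,e^{q\Lambda},\qquad\text{where }\pi_\nu:=\binom\nu s2^{-\nu}.$$

Since $\sum_{\nu\ge s}\pi_\nu=2$, Hölder's inequality gives $\sum_{\nu<40s}\pi_\nu^{1-2/q}\le2(40s)^{2/q}$. For each $s$, these terms therefore add up to at most $12\cdot40^{3/2}s^{1+2/q}e^{q\Lambda}$.

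Summing the three cases over $s=0,\dots,d$ completes the proof. ∎

## 7. Concluding Remarks

1. We have not found the exact bias at which polynomial behavior ends. For the PCBC algorithm, the largest expected number of pivots lies between $\exp(\Omega(\beta^4n))$ and $O(d^3\exp(2\beta^2n))$ in the range of Corollary 2. The fourth power arises in Lemma 1, where a shift of order $\beta^2N$ has to exceed fluctuations of order $\sqrt N$.

2. The reduction preserves the degree of the polynomial. By (2), a bound $D(n,\beta)=O(n^\alpha)$ for a single fixed $0<\beta<1$ implies $\Delta(k)=O((k\log k)^\alpha)$. In particular, extending the linear bound of Adler and Haimovich to any biased coin would give $\Delta(k)=O(k\log k)$. We do not know whether the logarithm can be removed.

3. A common objection to the sign-invariant model is that most of its instances are infeasible or unbounded. With $\eta=k^{-2}$, the instances of Theorem 1 are feasible and bounded with probability at least $1-1/k$. Corollary 1 remains true if the expectation is conditioned on $P_\sigma$ being a polytope, since conditioning can only increase $E\,\ell$ and cannot take it above $\Delta(n)$.

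4. For fair signs, the known bound concerns two objectives chosen in advance. Whether the whole diameter of a random bounded cell is polynomial on average is a separate question, related to a conjecture of Deza *et al.* (2008). Our method does not decide it. It cannot work with fair signs, since together with Fact B it would contradict the theorem of Adler and Haimovich.

5. Corollaries 1 and 3 concern paths along the edges of the given feasible region. They do not restrict methods that pivot on a reformulation (see Black and Steiner, 2026), or the recent strongly polynomial algorithms that do not follow edges (see Li *et al.*, 2026). Nor do our results conflict with smoothed analysis, since the data of Theorem 1 depend on very small perturbations that noise in the coefficients would destroy.
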